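\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bfseries Projectors onto intersections of nonconvex sets with applications to constraint reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dao, Dizon, Hogan and Tam proved that $P_BP_A=P_{A\cap B}$ whenever $A$ is a closed affine subspace and $B$ is a proximinal set with $P_B(A)\subseteq A$. We extend their theorem to sets $A$ that need not be affine or even convex, while $B$ remains an arbitrary proximinal set. Our hypotheses are one-sided, local forms of commutativity, and each of them reduces to $P_B(A)\subseteq A$ when $A$ is affine. For a closed convex set $A$ in a Hilbert space, commutativity to first order is enough. For a closed semialgebraic set $A$ in a Euclidean space, commutativity along short normal segments is enough, provided that the medial axis of $A$ has codimension at least two. This covers spheres, unitary groups and matrices of bounded rank. Without the proviso we determine exactly when the identity holds, and we show that it can fail even for commuting projectors. Finally, we carry the convergence theory of the constraint-reduced Douglas--Rachford algorithm over to these pairs of sets.
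\end{abstract}

\paragraph{Mathematics Subject Classification (MSC 2020):}
90C26 $\cdot$ 41A65 $\cdot$ 47H09 $\cdot$ 49J52 $\cdot$ 65K10

\section{Introduction}

Given subsets $K_1,\dots,K_r$ of a Hilbert space, the associated \emph{feasibility problem} asks us to
\begin{equation}\label{e:feas}
\text{find } x^\ast\in K_1\cap\dots\cap K_r.
\end{equation}
Pierra's \emph{product space reformulation} \cite{pierra} turns \eqref{e:feas} into a problem with two sets, to which the \emph{method of alternating projections} (MAP) and the \emph{Douglas--Rachford} (DR) algorithm apply. It uses one copy of the space for each constraint. The \emph{constraint reduction reformulation} of Dao, Dizon, Hogan and Tam \cite{ddht} saves a copy by merging two constraints $A$ and $B$ and composing their projectors. Their convergence results for DR, and all their convergence results for nonconvex sets, depend on the identity
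\begin{equation}\label{e:id}
P_BP_A=P_{A\cap B}.
\end{equation}

For two closed subspaces, \eqref{e:id} holds exactly when the projectors commute \cite[Lemma~9.2]{deutsch}. Zarantonello \cite{zar73} showed that commutativity still suffices for two closed convex cones. Sufficient conditions for the analogous decomposition of proximal maps of convex functions were given by Yu \cite{yu}; see also \cite{abc}. The identity is also known for particular pairs, such as a convex cone and a ball \cite{bbw1}, or an orthant and a sparsity set \cite{tam}. The result closest to ours is \cite[Theorem~3.1]{ddht}. It states that, for a closed affine subspace $A$ and any proximinal set $B$,
\begin{equation}\label{e:ddht}
P_A(B)\subseteq B\implies P_B(A)\subseteq A\implies P_BP_A=P_{A\cap B}.
\end{equation}
The second implication comes from Pythagoras' theorem, and it already fails when $A$ is a half-plane.

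Our aim is to remove the assumption that $A$ is affine without restricting $B$. For affine $A$, the condition $P_B(A)\subseteq A$ says that the two projectors commute \emph{on the affine hull of $A$}. Theorem~\ref{t:main} shows that, when read in this way, the second implication in \eqref{e:ddht} is true for every closed convex set $A$. It is also true for every closed semialgebraic set $A$ whose medial axis has codimension at least two. Thus both sets may be nonconvex. In each case a much weaker form of commutativity suffices, and no transversality or regularity of $B$ is required. To our knowledge, these results are new.

Both proofs show that the distance from $x$ to $P_BP_A(x)$ satisfies the eikonal equation in a suitable sense. The idea of recognizing a projector through this equation is due to Zarantonello \cite[Theorem~4.1]{zar71}; see also \cite[Theorem~3.2]{bbw2}. Those results concern single-valued maps that are Lipschitz or monotone. Here the composition is set-valued and discontinuous, and is not known in advance to be monotone.

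Section~\ref{sec:pre} gathers the tools we use. In Section~\ref{sec:main} we prove the main theorem, test its hypotheses on counterexamples, and deduce convergence of constraint-reduced algorithms. Section~\ref{sec:app} illustrates the theorem with norm, sparsity and rank constraints.

\section{Preliminaries}\label{sec:pre}

Throughout, $\HH$ is a real Hilbert space with inner product $\ip{\cdot}{\cdot}$, norm $\|\cdot\|$ and identity map $\I$. The image of a set under a set-valued map is the union of the images of its points, and compositions are formed accordingly. Matrices carry the Frobenius norm.

\subsection{Projectors}

For a nonempty set $K\subseteq\HH$, put $d_K(x):=\inf_{z\in K}\|x-z\|$ and $P_K(x):=\{z\in K:\|x-z\|=d_K(x)\}$. The set $K$ is \emph{proximinal} if $P_K$ has nonempty values. Proximinal sets are closed. A nonempty closed set is proximinal if it is convex or if $\dim\HH<\infty$. The \emph{medial axis} $\Sigma_K$ consists of the points with more than one projection onto $K$. Following Asplund \cite{asplund}, we set
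\[
g_K(x):=\tfrac12\|x\|^2-\tfrac12d_K(x)^2=\sup_{z\in K}\big(\ip{x}{z}-\tfrac12\|z\|^2\big).
\]

\begin{proposition}\label{p:basic}
Let $K\subseteq\HH$ be proximinal.
\begin{enumerate}[(a)]
\item If $p\in P_K(x)$ and $0\le t<1$, then $P_K(p+t(x-p))=\{p\}$.
\item $P_K$ has closed graph and maps bounded sets to bounded sets.
\item $g_K$ is convex and Lipschitz on bounded sets, and $P_K(x)\subseteq\partial g_K(x)$. In particular, $P_K$ is monotone.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $x_t=p+t(x-p)$. For $z\in K$, the function $t\mapsto\|x_t-z\|^2-\|x_t-p\|^2$ is affine, is nonnegative at $1$, and equals $\|p-z\|^2$ at $0$. This gives (a). Since $d_K$ is $1$-Lipschitz, (b) and (c) follow from the definitions.
\end{proof}

If a nonempty set $K$ lies in a closed affine subspace $F$, then
\begin{equation}\label{e:pyth}
\|x-z\|^2=\|P_F(x)-z\|^2+d_F(x)^2\quad(z\in K),\qquad\text{and so}\qquad P_K=P_KP_F.
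\end{equation}
The next lemma reduces \eqref{e:id} to an inequality.

\begin{lemma}\label{l:reduce}
Let $A,B\subseteq\HH$ be proximinal with $P_B(A)\subseteq A$, and let $F$ be the closed affine hull of $A$. Suppose that $A$ is convex or $\dim\HH<\infty$. If $\|x-q\|\le\|x-c\|$ for all $x\in F$, $q\in P_BP_A(x)$ and $c\in A\cap B$, then \eqref{e:id} holds.
\end{lemma}
\begin{proof}
The values of $P_BP_A$ are nonempty subsets of $A\cap B$. Hence $P_BP_A(x)\subseteq P_{A\cap B}(x)$ for $x\in F$, and by \eqref{e:pyth} for all $x\in\HH$. In particular, $A\cap B$ is proximinal. Conversely, let $c\in P_{A\cap B}(x)$ and $x_t=c+t(x-c)$ with $0\le t<1$. Proposition~\ref{p:basic}(a) forces $P_BP_A(x_t)=\{c\}$, so $c\in P_B(a_t)$ for some $a_t\in P_A(x_t)$. As $t\uparrow1$, the points $a_t$ have a cluster point $a\in P_A(x)$, by continuity of $P_A$ or by compactness. Then $c\in P_B(a)$ by Proposition~\ref{p:basic}(b).
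\end{proof}

\subsection{Semialgebraic Sets}

A subset of $\R^m$ is \emph{semialgebraic} if it is a finite union of sets defined by finitely many polynomial equations and inequalities. We call a subset of $\R^m$ \emph{thin} if its $(m-1)$-dimensional Hausdorff measure is zero. A semialgebraic set is thin exactly when it is empty or has codimension at least two.

\begin{proposition}\label{p:sa}
Let $A\subseteq\R^m$ be nonempty, closed and semialgebraic.
\begin{enumerate}[(a)]
\item Outside the zero set of some nonzero polynomial, $P_A$ is single-valued and $C^2$, and its derivative has locally constant rank.
\item $A$ is a countable union of compact sets $A_j$, each contained in an embedded $C^2$ manifold $\mathcal M_j\subseteq A$. There are $C^1$ maps $\pi_j\colon\R^m\to\R^m$ with $\pi_j=P_{\mathcal M_j}$ near $A_j$. For $q\in A_j$, the derivative $D\pi_j(q)$ is the orthogonal projector onto the tangent space of $\mathcal M_j$ at $q$.
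\end{enumerate}
\end{proposition}
\begin{proof}
The graph of $P_A$ is semialgebraic, and $\Sigma_A$ is Lebesgue null by Proposition~\ref{p:basic}(c). Smooth cell decomposition \cite[Chapter~7]{vdd} therefore gives (a), and it also partitions $A$ into finitely many $C^2$ manifolds. Exhaust each manifold by compact sets. Near a $C^2$ manifold, the projector is $C^1$ and has the stated derivative \cite{lm}. Multiplying it by a cutoff function gives $\pi_j$.
\end{proof}

\subsection{Functions of Bounded Variation}

The gradient of a convex function on an open ball $U\subseteq\R^m$ belongs to $BV_{\rm loc}(U)$ \cite[Section~6.3]{eg}. It is continuous relative to the set where it exists. The complement of that set is Borel and is covered by countably many Lipschitz hypersurfaces \cite{zajicek}. The same holds for \emph{semiconvex} functions, that is, functions which become convex after a multiple of $\|\cdot\|^2$ is added.

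Let $J\subseteq U$ be a Borel set of $\sigma$-finite $(m-1)$-dimensional measure. We write $\mathcal V(U,J)$ for the class of bounded continuous maps on $U\setminus J$ that belong to $BV_{\rm loc}(U)$. The distributional derivative of such a map $v$ is a measure $Dv$, and $D_ev:=(Dv)e$.

\begin{proposition}\label{p:bv}
Let $v,w\in\mathcal V(U,J)$ and let $G\subseteq U\setminus J$ be Borel.
\begin{enumerate}[(a)]
\item If $\Theta$ is $C^1$, then $D[\Theta(x,v)]=\partial_x\Theta\,dx+\partial_v\Theta\,Dv$ on $U\setminus J$.
\item If $v=w$ on $G$, then the restrictions of $Dv$ and $Dw$ to $G$ coincide.
\item Let $e$ be a unit vector and $\ell_z=z+\R e$. For almost every $z\in e^\perp$, the set $J\cap\ell_z$ is countable and $v|_{\ell_z}\in\mathcal V(U\cap\ell_z,J\cap\ell_z)$. Moreover,
\[
|D_ev|(G)=\int_{e^\perp}|D(v|_{\ell_z})|(G\cap\ell_z)\,dz.
\]
\item If $m=1$ and $v$ is real-valued, then $v(G)$ has outer Lebesgue measure at most $|Dv|(G)$.
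\end{enumerate}
\end{proposition}
\begin{proof}
On $U\setminus J$, the map $v$ equals its approximate limit and $Dv$ equals its diffuse part. For (a) and (b), see \cite[Theorem~3.96]{afp} and \cite[Proposition~3.92]{afp}. For (c), see \cite[Section~3.11]{afp}; the countability follows from the coarea inequality. For (d), cover $G$ by an open set and note that the oscillation of $v$ on each component is at most the $|Dv|$-measure of that component.
\end{proof}

We also use that $BV_{\rm loc}$ is preserved by $C^2$ changes of variables, with the usual transformation rule for derivatives. Finally, if $h\ge0$ is Lipschitz on an interval, then
\begin{equation}\label{e:sqrt}
|h'|\le2\rho\sqrt h\ \text{ a.e.}\implies\sqrt h\text{ is $\rho$-Lipschitz},
\end{equation}
as one sees by differentiating $\sqrt{h+\varepsilon}$ and letting $\varepsilon\downarrow0$.

\section{Constraint Reduction without an Affine Constraint}\label{sec:main}

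We first state the main theorem and discuss its hypotheses. The convex and semialgebraic cases are then proved in turn, and the last subsection returns to the algorithms.

\subsection{Compositions of Projectors}

\begin{definition}\label{d:comm}
Let $A,B\subseteq\HH$ be proximinal and let $F$ be the closed affine hull of $A$. The ordered pair $(A,B)$
\begin{enumerate}[(a)]
\item \emph{commutes locally} if $P_BP_A(x)\subseteq P_AP_B(x)$ for all $x$ in a neighbourhood of $A$ relative to $F$;
\item \emph{commutes radially} if, for each $x\in F$, $a\in P_A(x)$ and $q\in P_B(a)$,
\[
q\in P_AP_B(a+t(x-a))\quad\text{for all sufficiently small }t>0;
\]
\item \emph{commutes to first order} if, for each $\varepsilon>0$, there is a neighbourhood $O$ of $A$ relative to $F$ such that, for all $x\in O$ and $q\in P_BP_A(x)$, some $c\in B\cap P_AP_B(x)$ satisfies $\|q-c\|\le\varepsilon\,d_A(x)$.
\end{enumerate}
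\end{definition}

The identity $P_AP_B=P_BP_A$ implies (a), and (a) implies both (b) and (c). Taking $x\in A$ shows that each condition implies $P_B(A)\subseteq A$. If $A$ is affine, then $F=A$ and all three conditions are \emph{equivalent} to $P_B(A)\subseteq A$. Part (a) of the following theorem therefore contains the second implication in \eqref{e:ddht}.

\begin{theorem}\label{t:main}
Let $A,B\subseteq\HH$ be proximinal. Then $P_BP_A=P_{A\cap B}$ in each of the following cases.
\begin{enumerate}[(a)]
\item $A$ is convex and $(A,B)$ commutes to first order.
\item $\HH=\R^n$, $A$ is semialgebraic, $(A,B)$ commutes radially, and $\Sigma_A$ is thin.
\item $\HH=\R^n$, $A$ is semialgebraic, $P_AP_B=P_BP_A$, and $\Sigma_A\cap\Sigma_B$ is thin.
\end{enumerate}
More precisely, if $\HH=\R^n$, $A$ is semialgebraic and $(A,B)$ commutes radially, then $P_BP_A=P_{A\cap B}$ if and only if the set
\[
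\Delta:=\{x\in\R^n:\text{the points of $P_BP_A(x)$ are not all equidistant from $x$}\}
\]
is thin.
\end{theorem}

Among the nonconvex sets allowed for $A$ in (b) are spheres in $\R^n$ with $n\ge2$. So is the unitary group in $\mathbb C^{d\times d}$, whose medial axis is the set of singular matrices. Matrices of bounded rank are treated in Example~\ref{x:rank}.

The next two examples show that $\varepsilon$ in Definition~\ref{d:comm}(c) cannot be replaced by any fixed positive constant, and that thinness cannot be omitted.

\begin{example}\label{x:ray}
Let $A=\{(\xi,\eta)\in\R^2:\eta\le0\}$, and let $B$ be the ray generated by $e=-(\cos\theta,\sin\theta)$, where $0<\theta<\pi/2$. Since $B\subseteq A$, both inclusions in \eqref{e:ddht} hold, and $P_AP_B=P_B=P_{A\cap B}$. From $P_B(x)=\max\{0,\ip xe\}e$ we get
\[
\|P_BP_A(x)-P_AP_B(x)\|\le d_A(x)\sin\theta\qquad(x\in\R^2).
\]
However, at $x=(-\sin\theta,\cos\theta)$ we have $P_{A\cap B}(x)=0$ and $P_BP_A(x)=(\sin\theta\cos\theta)e\ne0$.
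\end{example}

\begin{example}\label{x:finite}
In $\R^2$, put $c_+=(11,0)$, $c_-=(-12,0)$ and
\[
A=\{c_+,c_-,(5,0),(-5,0)\},\qquad B=\{c_+,c_-,(9,\pm6),(-9,\pm6)\}.
\]
Comparing the squared distances $36$, $40$, $49$ and $45$ with $52$ shows that each point of either set projects, in the other set, to the point $c_\pm$ on the same side of the vertical axis. Let $x=(\xi,\eta)$. Comparison with $(\pm9,\pm6)$ shows that $c_+\in P_B(x)$ requires $\xi\ge1$, and that $c_-\in P_B(x)$ requires $\xi\le-9/2$. Hence, if $\xi\ne0$, both $P_A(x)$ and $P_B(x)$ lie on the same side as $x$. If $\xi=0$, both meet the two sides. Thus $P_AP_B(x)$ and $P_BP_A(x)$ both equal $\{c_+\}$, $\{c_+,c_-\}$ or $\{c_-\}$, according as $\xi>0$, $\xi=0$ or $\xi<0$.

The projectors therefore commute. Yet their product sends $(-1/4,0)$ to $c_-$, while the nearest point of $A\cap B$ is $c_+$. Here $\Delta$ is the vertical axis.
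\end{example}

\subsection{The Convex Case}

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
Fix $c\in A\cap B$, $\bar x\in F$ and $\bar q\in P_BP_A(\bar x)$, and put $\rho=\|\bar x-c\|$. By Lemma~\ref{l:reduce}, it suffices to show that $\|\bar x-\bar q\|\le\rho$. For $s\in[0,1]$, set
\[
x(s)=c+s(\bar x-c),\qquad a(s)=P_A(x(s)),\qquad u(s)=x(s)-a(s).
\]
Then $\|u\|\le\rho$. The curve $a$ is $\rho$-Lipschitz, hence differentiable almost everywhere. Choose any $q(s)\in P_B(a(s))$ with $q(1)=\bar q$. Necessarily $q(0)=c$.

The point $a+tu\in F$ projects onto $A$ at $a$, and $a([0,1])$ is compact. The hypothesis thus gives $t_k\downarrow0$ in $(0,1)$ and, with $y_k=a+t_ku$, points
\[
b_k(s)\in P_B(y_k(s)),\qquad c_k(s)=P_A(b_k(s))\in B,\qquad\|c_k(s)-q(s)\|\le t_k\rho/k
\]
for all $s\in[0,1]$ and $k\geq1$. Put $n_k=b_k-c_k$. Since $c_k\in B$, we have $\|y_k-b_k\|^2\le\|y_k-c_k\|^2$, that is,
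\[
\|n_k\|^2+2\ip{n_k}{c_k-a}\le2t_k\ip{n_k}{u}\le2t_k\rho\|n_k\|.
\]
As $A$ is convex, $\ip{n_k}{z-c_k}\le0$ for all $z\in A$, so both terms on the left are nonnegative. It follows that $\|n_k\|\le2t_k\rho$ and $\ip{n_k}{c_k-a}\le t_k^2\rho^2/2$. Consequently,
\begin{equation}\label{e:normal}
\|b_k-q\|\le3t_k\rho\qquad\text{and}\qquad\ip{n_k}{z-a}\le t_k^2\rho^2/2\quad(z\in A).
\end{equation}
Let $a$ be differentiable at $s\in(0,1)$. Taking $z=a(s\pm\sqrt{t_k})$ in \eqref{e:normal} gives
\[
\pm\sqrt{t_k}\,\ip{n_k(s)}{a'(s)}\le t_k^2\rho^2/2+o(t_k^{3/2}).
\]
Hence $\ip{n_k(s)}{a'(s)}=o(t_k)$, and therefore
\begin{equation}\label{e:small}
t_k^{-1}\ip{b_k(s)-q(s)}{a'(s)}\to0.
\end{equation}

Now consider the Lipschitz functions
\[
f_k:=g_B\circ a+t_k^{-1}\big(g_B\circ y_k-g_B\circ a\big).
\]
Since $q\in\partial g_B(a)$ and $b_k\in\partial g_B(y_k)$, the second summand lies between $\ip qu$ and $\ip{b_k}u$. By \eqref{e:normal}, $f_k$ converges uniformly to
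\[
f:=g_B\circ a+\ip qu=\ip xq-\tfrac12\|q\|^2.
\]
The function $g_B\circ a-\ip{q(s)}{a(\cdot)}$ has a minimum at $s$. Thus $(g_B\circ a)'=\ip q{a'}$ almost everywhere, and in the same way $(g_B\circ y_k)'=\ip{b_k}{y_k'}$. As $y_k'=t_kx'+(1-t_k)a'$, we obtain
\[
f_k'=\ip{b_k}{x'}+(1-t_k)\,t_k^{-1}\ip{b_k-q}{a'}\quad\text{a.e.}
\]
By \eqref{e:normal} and \eqref{e:small}, these derivatives are uniformly bounded and converge almost everywhere to $\ip q{x'}$. Dominated convergence shows that $f$ is Lipschitz with $f'=\ip q{x'}$ almost everywhere. Only the measurability of $f_k'$ is used here, not that of the selections.

Hence $h:=\|x-q\|^2=\|x\|^2-2f$ is Lipschitz, $h(0)=0$, and $|h'|=2|\ip{x-q}{x'}|\le2\rho\sqrt h$. By \eqref{e:sqrt}, $\|\bar x-\bar q\|=\sqrt{h(1)}\le\rho$.
\end{proof}

\subsection{The Semialgebraic Case}

Here $\HH=\R^n$. Without convexity, \eqref{e:normal} is unavailable. We replace it by a trace estimate for the second derivative of $g_B$. The first lemma deals with the points at which $P_B$ is multivalued.

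\begin{lemma}\label{l:equi}
Let $A,B\subseteq\R^n$ be nonempty and closed with $P_B(A)\subseteq A$. Let $a\in A$ and $u\in\R^n$. Suppose that, for each $q\in P_B(a)$ and all small $t>0$, there is $b_t\in P_B(a+tu)$ with $q\in P_A(b_t)$. Then $b_t\to q$ as $t\downarrow0$. Moreover, $\ip uq$ and $\|a+u-q\|$ do not depend on $q\in P_B(a)$.
\end{lemma}
\begin{proof}
The points $b_t$ are bounded. Any cluster point $b$ satisfies $b\in P_B(a)\subseteq A$ and $q\in P_A(b)=\{b\}$. Hence $b_t\to q$. For $q'\in P_B(a)$, monotonicity gives $\ip{b_t-q'}{tu}\ge0$, so $\ip{q-q'}u\ge0$. By symmetry, equality holds. Finally, $\|a+u-q\|^2=d_B(a)^2+2\ip u{a-q}+\|u\|^2$.
\end{proof}

For the rest of this subsection, $A$ is semialgebraic and $(A,B)$ commutes radially. After a translation, $F$ is a linear subspace, which we identify with $\R^m$. We assume $m\ge1$, since \eqref{e:id} is trivial when $A$ is a point. Put
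\[
Q:=P_BP_A,\qquad\psi(x):=\min_{q\in Q(x)}\|x-q\|.
\]
Lemma~\ref{l:equi} and \eqref{e:pyth} give $\Delta\subseteq\Sigma_A$. The map $Q$ is locally bounded and has closed graph, so $\psi$ is continuous at every point outside $\Delta$.

\begin{proposition}\label{p:local}
Let $U$ be an open ball in $F$. Suppose that, near $\overline U$, the map $a:=P_A|_F$ is single-valued and $C^2$ with derivative of constant rank. Then $\psi$ is $1$-Lipschitz on $U$.
\end{proposition}
\begin{proof}
All derivatives are taken in $F$. The matrix $L:=Da$ is the Hessian of $g_A|_F$, so it is symmetric and positive semidefinite. Its pseudoinverse $L^+$ is continuous, and $\Lambda:=LL^+$ is the orthogonal projector onto $\ran L$. Proposition~\ref{p:basic}(a) yields
\begin{equation}\label{e:ker}
L(x)(x-a(x))=0.
\end{equation}
For $p\in F$, let $\Gamma(p)$ denote the Hessian of $\ip p{a(\cdot)}$. With $g:=g_B|_F$ and $t_i:=1/i$, define
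\[
y_i:=t_i\I+(1-t_i)a,\qquad L_i:=Dy_i=t_i\I+(1-t_i)L,\qquad\beta_i:=(\nabla g)\circ y_i,\qquad\gamma:=g\circ a.
\]
Each $y_i$ is strongly monotone, and so is a $C^2$ diffeomorphism onto its image. The function $\gamma$ is semiconvex on $U$, being the supremum of $\ip b{a(\cdot)}-\frac12\|b\|^2$ over a bounded set of points $b$.

Let $J$ be the set of $x\in U$ such that $\gamma$ is not differentiable at $x$, or $g$ is not differentiable at some $y_i(x)$. Then $J$ is Borel with $\sigma$-finite $(m-1)$-dimensional measure. Moreover, $\nabla\gamma$ and all $\beta_i$ belong to $\mathcal V(U,J)$, and the $\beta_i$ are uniformly bounded.

\smallskip\noindent\emph{Step 1: a piecewise formula for $Q$.}
Let $x\in U\setminus J$ and $q\in Q(x)\subseteq F$. The function $\gamma-\ip q{a(\cdot)}$ has a minimum at $x$, so
\begin{equation}\label{e:grad}
\nabla\gamma(x)=L(x)q.
\end{equation}
If also $q'\in Q(x)$, then $q-q'\in\ker L(x)$. By Lemma~\ref{l:equi}, $\ip{x'-a(x)}{q-q'}=0$ for all $x'\in U$ with $a(x')=a(x)$. By the constant rank theorem, these $x'$ form a manifold whose tangent space at $x$ is $\ker L(x)$. So $q-q'\perp\ker L(x)$, and $q=q'$. Thus $Q(x)=\{q(x)\}$ on $U\setminus J$, and $q$ is continuous there.

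For $x\in U\setminus J$ and large $i$, there is $b_i\in P_B(y_i(x))$ with $q(x)\in P_A(b_i)$. Since $P_F(b_i)\in\partial g(y_i(x))$, we have $P_F(b_i)=\beta_i(x)$. By \eqref{e:pyth} and Lemma~\ref{l:equi},
\[
q(x)\in P_A(\beta_i(x))\ \text{ for large $i$},\qquad\beta_i(x)\to q(x).
\]
Apply Proposition~\ref{p:sa}(b) in $F$. It follows that $U\setminus J$ is the union of the countably many Borel sets
\[
G_{j,l}:=\{x\in U\setminus J:\ q(x)\in A_j\text{ and }\pi_j(\beta_i(x))=q(x)\text{ for all }i\ge l\}.
\]

\smallskip\noindent\emph{Step 2: a semicontinuity estimate.}
Choose a finite measure $\mu$ on $U\setminus J$ with respect to which the restrictions of $dx$, $D\nabla\gamma$ and all $D\beta_i$ are absolutely continuous. Write $\lambda$ for the density of $dx$, and $D_\mu v$ for that of $Dv$ on $U\setminus J$.

The measure $L_i\,D\beta_i$ has symmetric positive semidefinite values. Indeed, for smooth convex $g$ it equals $L_i\nabla^2g(y_i)L_i\,dx$, and the general case follows by mollifying $g$. Hence $D_\mu\beta_i=H_iL_i$, where $H_i$ is symmetric and positive semidefinite $\mu$-almost everywhere.

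Since $\nabla(g\circ y_i)=L_i\beta_i$ and $g\circ y_i\to\gamma$ uniformly, we have
\[
L_i\,D\beta_i=D\nabla(g\circ y_i)-(1-t_i)\Gamma(\beta_i)\,dx\ \longrightarrow\ D\nabla\gamma-\Gamma(q)\,dx
\]
as distributions. By positivity, the convergence also holds against continuous functions of compact support. Multiply on both sides by $L^+$ and take traces. This gives nonnegative measures $\nu_i\to\nu$. For every continuous $\varphi\ge0$ with compact support in $U$, Fatou's lemma gives
\[
\int_{U\setminus J}\varphi\,\liminf_i\frac{d\nu_i}{d\mu}\,d\mu\le\lim_i\int_U\varphi\,d\nu_i=\int_U\varphi\,d\nu.
\]
Put $X_i:=L_iL^+$. These matrices are symmetric and converge to $\Lambda$. Comparing densities on $U\setminus J$, we conclude that
\begin{equation}\label{e:fatou}
\liminf_{i}\tr(X_iH_iX_i)\le\tr\big(L^+(D_\mu\nabla\gamma-\lambda\Gamma(q))L^+\big)\qquad\mu\text{-a.e.}
\end{equation}

\smallskip\noindent\emph{Step 3: derivatives on one piece.}
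Fix $G=G_{j,l}$ and put $v:=\pi_j\circ\beta_l$, $Z:=D_\mu v$ and $E_i:=D\pi_j(\beta_i)$. The identities in this step and the next hold $\mu$-almost everywhere on $G$. Proposition~\ref{p:bv}(a),(b) gives
\begin{equation}\label{e:Z}
Z=E_iH_iL_i\qquad(i\ge l).
\end{equation}
We have $E_i\to\Pi$, the orthogonal projector onto the tangent space of $\mathcal M_j$ at $q$. For large $i$, the map $\pi_j$ sends a neighbourhood of $\beta_i$ into $\mathcal M_j$ and sends $\beta_i$ to $q$. So $\ran E_i\subseteq\ran\Pi$, and $\Pi Z=Z$.

By the constant rank theorem, there are local $C^2$ coordinates $(\sigma,\zeta)$ in which $a$ depends only on $\sigma$ and the $\zeta$-directions span $\ker L$. On $G$, the value $v=q$ is determined by $a$. Thus $v$ is constant on the intersection of $G$ with each $\zeta$-coordinate line. By Proposition~\ref{p:bv}(c), and Proposition~\ref{p:bv}(b) in dimension one, the $\zeta$-derivatives of $v$ vanish on $G$. In other words, $Z=Z\Lambda$.

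Set $Y:=ZL^+$. Since $\Lambda L_i^{-1}\to L^+$, it follows from \eqref{e:Z} that
\begin{equation}\label{e:Y}
E_iH_i=Z\Lambda L_i^{-1}\to Y,\qquad\Pi Y=Y=Y\Lambda,\qquad Z=YL.
\end{equation}
Furthermore, $\nabla\gamma=Lv$ on $G$ by \eqref{e:grad}. Proposition~\ref{p:bv}(a),(b) then gives $D_\mu\nabla\gamma=LZ+\lambda\Gamma(q)$, and \eqref{e:fatou} becomes
\begin{equation}\label{e:trace}
\liminf_i\tr(X_iH_iX_i)\le\tr(\Lambda Y)=\tr Y.
\end{equation}

\smallskip\noindent\emph{Step 4: $Y$ is symmetric.}
Expand
\[
\|H_i^{1/2}(X_i-E_i^\top)\|^2=\tr(X_iH_iX_i)-2\tr(E_iH_iX_i)+\tr(E_iH_iE_i^\top).
\]
By \eqref{e:Y}, the last two traces tend to $\tr(Y\Lambda)=\tr Y$ and $\tr(Y\Pi)=\tr Y$. By \eqref{e:trace}, the left side therefore tends to zero along a subsequence, which may depend on the point. Also, $\|E_iH_i^{1/2}\|^2=\tr(E_iH_iE_i^\top)$ is bounded. Along that subsequence,
\[
E_iH_iX_i-E_iH_iE_i^\top=\big(E_iH_i^{1/2}\big)\,H_i^{1/2}(X_i-E_i^\top)\to0.
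\]
Since $E_iH_iX_i\to Y$, the matrix $Y$ is a limit of symmetric matrices. Hence $Y=Y^\top=\Lambda Y$, and $\ran Z\subseteq\ran Y\subseteq\ran L$. In view of \eqref{e:ker},
\begin{equation}\label{e:orth}
Z^\top(x-a(x))=0.
\end{equation}

\smallskip\noindent\emph{Step 5: assembling the pieces.}
The function $w(x):=\|x\|^2-2\gamma(x)-2\ip{x-a(x)}{v(x)}$ belongs to $\mathcal V(U,J)$. It equals $\psi^2$ on $G$, because $\gamma=\ip aq-\frac12\|q\|^2$. By \eqref{e:grad} and \eqref{e:orth}, the density of its gradient on $G$ is
\[
2\lambda\big(x-Lq-(\I-L)q\big)-2Z^\top(x-a)=2\lambda(x-q).
\]
We can therefore partition $U\setminus J$ into Borel sets $G_k$ and find $w_k\in\mathcal V(U,J)$ such that
\[
w_k=\psi^2\quad\text{and}\quad|Dw_k|\le2\psi\,dx\qquad\text{on }G_k.
\]

Let $x\ne x'$ in $U$, and let $e$ be the unit vector along $x'-x$. For small $z\in F\cap e^\perp$, let $I_z$ be the segment $[x+z,x'+z]$. The function $\psi$ is continuous on $U$ because $U\cap\Sigma_A=\varnothing$, so $\psi^2(I_z)$ is an interval. For almost every $z$, the sets $w_k(G_k\cap I_z)$ cover all but countably many points of this interval. Proposition~\ref{p:bv}(d) gives
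\[
|\psi^2(x+z)-\psi^2(x'+z)|\le\sum_k|D(w_k|_{I_z})|(G_k\cap I_z).
\]
Integrating over $\|z\|<\delta$ and using Proposition~\ref{p:bv}(c), we find
\[
\int_{\|z\|<\delta}|\psi^2(x+z)-\psi^2(x'+z)|\,dz\le\int_{\|z\|<\delta}\int_{I_z}2\psi\,ds\,dz.
\]
Take averages and let $\delta\downarrow0$. (If $m=1$, only $z=0$ occurs.) This yields $|\psi^2(x)-\psi^2(x')|\le\int_{[x,x']}2\psi\,ds$ for all $x,x'\in U$. The claim now follows from \eqref{e:sqrt}.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem~\ref{t:main}]
If \eqref{e:id} holds, then $\Delta=\varnothing$. Conversely, suppose that $\Delta$ is thin. By \eqref{e:pyth}, $\psi(x)^2=\psi(P_F(x))^2+d_F(x)^2$. Propositions~\ref{p:sa}(a) and~\ref{p:local} thus show that $\psi$ is locally $1$-Lipschitz outside the zero set of a nonzero polynomial on $\R^n$. In any given direction, almost every line misses $\Delta$ and meets this zero set in finitely many points. On such a line $\psi$ is continuous, and hence $1$-Lipschitz.

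Let $c\in A\cap B$ and $x\notin\Delta$. Since $Q(c)=\{c\}$, we have $c\notin\Delta$ and $\psi(c)=0$. Approximate $[c,x]$ by translates lying on the lines just described. Continuity of $\psi$ at $c$ and $x$ gives $\psi(x)\le\|x-c\|$.

Now let $x$ be arbitrary, $a\in P_A(x)$ and $q\in P_B(a)$. For $0\le t<1$, the point $x_t=a+t(x-a)$ lies outside $\Sigma_A\supseteq\Delta$, and $q\in Q(x_t)$. So $\|x_t-q\|=\psi(x_t)\le\|x_t-c\|$. Letting $t\uparrow1$ and applying Lemma~\ref{l:reduce} proves \eqref{e:id}. This establishes the last assertion of the theorem, and (b) follows because $\Delta\subseteq\Sigma_A$.

For (c), it remains to show that $\Delta\subseteq\Sigma_B$. Commutativity gives $P_A(B)\subseteq B$. Suppose that $P_B(x)=\{b\}$. For $0<t<1$ we have
\[
Q(x)=P_A(b)=P_AP_B(b+t(x-b))=P_BP_A(b+t(x-b)).
\]
Lemma~\ref{l:equi}, with $A$ and $B$ exchanged, shows that $x\notin\Delta$.
\end{proof}

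Any finite number of commuting constraints can be merged in the same way.

\begin{corollary}
Let $B,A_1,\dots,A_k\subseteq\HH$ be proximinal sets whose projectors commute pairwise. Suppose that each $A_i$ is convex or, when $\HH=\R^n$, semialgebraic with thin medial axis. Then $P_BP_{A_1}\cdots P_{A_k}=P_{B\cap A_1\cap\dots\cap A_k}$.
\end{corollary}
\begin{proof}
Theorem~\ref{t:main} gives $P_BP_{A_1}=P_{B\cap A_1}$. Hence $B\cap A_1$ is proximinal, and its projector commutes with $P_{A_2},\dots,P_{A_k}$. The result follows by induction.
\end{proof}

\subsection{Convergence of Constraint-Reduced Algorithms}

Let $V=K_1\times\dots\times K_{r-2}\times(K_{r-1}\cap K_r)$, and let $W$ be the diagonal of $\HH^{r-1}$. The points of $V\cap W$ are the tuples $(x^\ast,\dots,x^\ast)$ with $x^\ast$ a solution of \eqref{e:feas}. The constraint-reduced MAP and DR operators of \cite{ddht} are
\[
S=P_WQ_V\quad\text{and}\quad T=\I-P_W+Q_V(2P_W-\I),\qquad Q_V:=P_{K_1}\times\dots\times P_{K_{r-2}}\times P_{K_{r-1}}P_{K_r}.
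\]
Superregularity, linear regularity and strong regularity have their usual meanings, recalled in \cite[Section~3.3]{ddht}.

\begin{theorem}\label{t:alg}
Let $K_1,\dots,K_r$ be proximinal with a common point $\bar x$. Suppose that $(A,B)=(K_r,K_{r-1})$ satisfies (a), (b) or (c) of Theorem~\ref{t:main}, and put $\mathcal K=\{K_1,\dots,K_{r-2},K_{r-1}\cap K_r\}$.
\begin{enumerate}[(a)]
\item If the sets in $\mathcal K$ are convex, then $T$ is firmly nonexpansive. For every $\mathbf x_0$, the sequence $T^k(\mathbf x_0)$ converges weakly to a fixed point $\mathbf x^\ast$ of $T$, and $P_WT^k(\mathbf x_0)$ converges weakly to $P_W(\mathbf x^\ast)\in V\cap W$.
\item Let $\dim\HH<\infty$ and let the sets in $\mathcal K$ be superregular at $\bar x$. If $\mathcal K$ is linearly regular around $\bar x$, then every orbit of $S$ starting sufficiently near $(\bar x,\dots,\bar x)$ converges $R$-linearly to a point of $V\cap W$. If $\mathcal K$ is strongly regular at $\bar x$, the same holds for $T$.
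\end{enumerate}
\end{theorem}
\begin{proof}
When $K_r$ is affine and $P_{K_{r-1}}(K_r)\subseteq K_r$, these conclusions are \cite[Theorems~3.9(c) and~3.12]{ddht}, where the former also takes $K_{r-1}$ to be convex. They therefore hold for the family $K_1,\dots,K_{r-2},K_{r-1}\cap K_r,\HH$. By Theorem~\ref{t:main}, that family has the same $V$, $S$ and $T$ as the given one.
\end{proof}

The inclusion $P_{K_{r-1}}(K_r)\subseteq K_r$ alone does not give convergence, even for convex sets.

\begin{example}
Let $K_3=A$ and $K_2=B$ be as in Example~\ref{x:ray} with $\theta=\pi/4$. Put $x=(-1,1)$ and $z=2P_BP_A(x)-x=(0,-2)$. Let $K_1$ be the line through the origin that bisects the angle between $x$ and $z$, so that $(2P_{K_1}-\I)z=\sqrt2\,x$. For $r=3$,
\[
T(x_1,x_2)=\tfrac12\big(x_1+(2P_{K_1}-\I)x_2,\ x_2+(2P_BP_A-\I)x_1\big).
\]
With $\kappa=2^{1/4}$, this gives $T(x,z/\kappa)=\frac{1+\kappa}2(x,z/\kappa)$. Since $T$ is positively homogeneous, the orbit of $(x,z/\kappa)$ diverges geometrically.
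\end{example}

\section{Application: Norm, Sparsity and Rank Constraints}\label{sec:app}

We give one example for each condition in Definition~\ref{d:comm}. In all three, $A$ need not be affine and the projectors do not commute in general. The first two formulas are known, and the third can also be derived directly from singular values. Their role is to show that the theorem covers pairs which have so far been treated separately.

\begin{example}[Commutativity to first order]
Let $A\subseteq\HH$ be a closed convex cone and let $B$ be the closed unit ball. With $a=P_A(x)$, we have
\[
P_BP_A(x)=\frac{a}{\max\{1,\|a\|\}},\qquad P_AP_B(x)=\frac{a}{\max\{1,\|x\|\}}\in B.
\]
Since $\|x\|^2=\|a\|^2+d_A(x)^2$, these points are at most $d_A(x)^2/2$ apart. Theorem~\ref{t:main}(a) gives the formula of \cite[Section~7]{bbw1}.
\end{example}

\begin{example}[Radial commutativity]
Let $A=\R^n_+$ and let $B$ consist of the vectors with at most $s$ nonzero entries. Then $P_B$ keeps $s$ entries of largest modulus. Let $a=P_A(x)$ and $q\in P_B(a)$. The vector $u=x-a$ is nonpositive and vanishes on the support of $a$. Let $t>0$ be small. If $a$ has at least $s$ nonzero entries, then $q\in A\cap P_B(a+tu)$. Otherwise $q=a$, and every $b\in P_B(a+tu)$ keeps all positive entries of $a$, so $P_A(b)=q$. Theorem~\ref{t:main}(b) gives the formula of \cite[Proposition~3.2]{tam}.
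\end{example}

\begin{example}[Local commutativity of two nonconvex sets]\label{x:rank}
In $\R^{d\times d}$, let $A$ consist of the matrices of rank at most $s$, where $1\le s<d$. Let $\Omega\subseteq[0,\infty)$ be any closed set containing $0$, and let $B$ consist of the matrices whose singular values all lie in $\Omega$. For instance, $\Omega=\{0,1\}$ gives the partial isometries. By von Neumann's trace inequality and its equality case, $P_A(X)$ and $P_B(X)$ consist of the matrices
\[
\sum_{i\le s}\sigma_iu_iv_i^\top\qquad\text{and}\qquad\sum_{i\le d}\omega_iu_iv_i^\top\quad(\omega_i\in P_\Omega(\sigma_i)),
\]
respectively, where $X=\sum_i\sigma_iu_iv_i^\top$ runs over the ordered singular value decompositions of $X$.

Thus $\Sigma_A\subseteq\{\sigma_s=\sigma_{s+1}\}$. The decompositions with $\sigma_s=\sigma_{s+1}$ form a semialgebraic set of dimension $d^2-1$, and rotating the two corresponding pairs of singular vectors does not change $X$. So $\dim\Sigma_A\le d^2-2$.

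Let $a\in P_A(X)$ and $q\in P_B(a)$. The nonzero terms of any singular value decomposition of $a$ extend to one of $X$. Hence $q=\sum_{i\le s}\omega_iu_iv_i^\top$ for some decomposition of $X$ and some $\omega_i\in P_\Omega(\sigma_i)$. For $i>s$, put $\omega_i=\min P_\Omega(\sigma_i)$. By monotonicity of $P_\Omega$, these numbers do not exceed any of $\omega_1,\dots,\omega_s$. Therefore $b=\sum_{i\le d}\omega_iu_iv_i^\top$ satisfies $b\in P_B(X)$ and $q\in P_A(b)$. The pair commutes locally, and Theorem~\ref{t:main}(b) gives \eqref{e:id}.
\end{example}

\section{Conclusions}

We have extended the projector formula of \cite{ddht} from affine subspaces to closed convex sets in Hilbert space and to semialgebraic sets with thin medial axis. The second set is any proximinal set, and the invariance hypothesis becomes a weak form of commutativity. For radially commuting pairs with $A$ semialgebraic, the only obstruction is a failure of equidistance on a set of positive hypersurface measure, and this obstruction does occur. The convergence theory of constraint reduction carries over to these pairs.

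Two questions remain open. We do not know whether semialgebraicity can be dropped from Theorem~\ref{t:main}(b) and (c). Nor do we know whether radial commutativity suffices for every closed convex set $A$ in a Hilbert space.

\end{document}
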